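# Nash Thresholds for State Costs Are NEXP-Hard in Repeated Prisoner's Dilemmas with Many Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

When the players of a repeated game pay for every state of their automata, cooperation survives only up to a critical cost. Muhammad and Joseph (2026) give a formula for this cost in the Prisoner's Dilemma, and conjecture a formula for the cost above which mutual defection is the only Nash equilibrium. We prove a limit on how far such formulas can extend. We keep their model of deterministic machines, pure equilibria and long-run average payoffs. We also keep a symmetric stage game in which defection is strictly dominant and mutual cooperation uniquely maximizes the total payoff, but we allow any finite number of actions. With the payoff matrix and the cost written in binary, comparing either threshold with a given cost is NEXP-hard. Unconditionally, therefore, neither problem is in NP. We also show that, for every fixed $\varepsilon>0$, approximating the cooperation threshold of a game of bit length $\mathcal N$ within a factor $2^{\mathcal N^{1-\varepsilon}}$ is NP-hard.

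## 1 Introduction and Motivation

A threat that is never carried out still has to be stored. If storage is costly, a player will discard it, so every punishment available in equilibrium must also be part of ordinary play. Cooperating machines meet this requirement by opening with a *password*: a sequence of moves that both must complete before cooperation begins, and that can be demanded again after a deviation.

In the Prisoner's Dilemma the best password is a run of mutual defections. Normalize the payoffs of mutual defection and mutual cooperation to $0$ and $1$, and let $T$ be the payoff for defecting against a cooperator. Muhammad and Joseph (2026) show that the largest per-state cost compatible with eventual cooperation is

$$\lambda_2=\max_{N\ge1}g(N),\qquad g(N)=\frac{N+1-T}{N(N+1)}.$$

They conjecture a similar expression for $\lambda_4$, the largest cost at which some Nash equilibrium differs from mutual defection. They also propose using such thresholds to synthesize strategies that cooperate and resist replacement by cheaper ones.

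Suppose the players have further actions, all strictly dominated by defection. When states are free, grim trigger still sustains cooperation. When states are costly, the new actions can enter the password. A single one can keep $\lambda_2$ at least $1/12$ for every $T$, although the formula above tends to zero as $T$ grows.

We show that no efficiently computable formula covers these games. When the number of actions is part of the input and numbers are written in binary, deciding whether $\lambda_2\ge\lambda$, or whether $\lambda_4\ge\lambda$, is NEXP-hard (Proposition 2). Even a very coarse approximation of $\lambda_2$ is NP-hard (Proposition 3).

Two effects drive the first result. The payoffs accumulated during a password determine which actions can safely come next, so they behave like a counter. A password that repeats itself can be followed by a smaller machine, so the state cost compares distant parts of the password. Together these effects can force the password to spell out a tiling of an exponentially large square.

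## 2 Related Work

Rubinstein (1986) introduced repeated games in which players prefer machines with fewer states. Abreu and Rubinstein (1988) derived strong necessary conditions on the Nash equilibria of such games, for any finite two-player stage game. We use their structure theorem and their device of merging two states. Muhammad and Joseph (2026), the closest work, define the thresholds studied here and analyse them for two actions. Our machines generalize their password machine, and our bound on the length of a password adapts their argument about the constant defector.

Earlier complexity results concern mainly best responses. Gilboa (1988) computes a best response to a given automaton in polynomial time. The task becomes NP-hard against a mixture of automata (Ben-Porath, 1990) or under a bound on the number of states (Papadimitriou, 1992). When states are free, an equilibrium of a repeated bimatrix game can be found in polynomial time (Littman and Stone, 2005). Our input contains no automaton, only a payoff matrix and a cost. We know of no earlier hardness result for these thresholds.

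Several of our tools are borrowed. Counting states through incompatible continuations is the Myhill–Nerode argument, used for repeated games by Kalai and Stanford (1988) and Chen (2010). Packing several registers into one counter with interval tests follows Fearnley and Jurdziński (2015). Forcing many inequalities to be tight through one final count is a standard device for vector addition systems. Reaching NEXP through consistent answers to repeated queries is familiar from Babai, Fortnow and Lund (1991).

## 3 Model and Equilibrium Concepts

The stage game is finite and symmetric, and $u(a,b)$ is the payoff for playing $a$ against $b$.

**Definition 1.** The game is a *dilemma* if it has distinct actions $C,D$ such that:

1. $u(D,b)>u(a,b)$ for every $a\ne D$ and every $b$;
2. $(C,C)$ is the unique maximizer of $u(a,b)+u(b,a)$;
3. $u(D,b)\ge u(D,D)$ for every $b$.

With two actions this is exactly the Prisoner's Dilemma of Muhammad and Joseph. We normalize $u(D,D)=0$ and $u(C,C)=1$, and write $T(b)=u(D,b)$ and $T=T(C)$.

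Each player chooses a Moore machine. It has finitely many states, an initial state, an action for each state, and a deterministic transition for each state and each action of the opponent. Player $i$'s *game payoff* $v_i$ is the long-run average of the stage payoffs. At cost $\lambda$, the player's utility is $v_i-\lambda|M_i|$, where $|M_i|$ is the number of states. The one-state defector is $M_D$.

**Definition 2.** A pair $(M_1,M_2)$ is a *Nash equilibrium* (NE) if neither player has a finite machine giving higher utility against the other's machine.

Keeping the numbering of Muhammad and Joseph, put

$$\lambda_2=\sup\{\lambda\ge0:\text{an NE has }v=(1,1)\},\qquad
\lambda_4=\sup\{\lambda\ge0:\text{an NE has }v\ne(0,0)\}.$$

In computational statements the whole payoff matrix is listed, and all numbers are rationals written in binary.

## 4 Threshold Results

We first translate the equilibrium conditions into inequalities on passwords, and then prove the two lower bounds. Statements made for player 1 also hold with the players exchanged.

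### 4.1 Best responses and passwords

**Lemma 1** (Abreu and Rubinstein, 1988, Lemma 1 and Theorem 1\*). *Every NE at a cost $\lambda>0$ has the following properties.*

1. *The machines have the same size $n$, and each maximizes the game payoff against the other.*
2. *For some $n_0<n$, each machine uses $n_0$ distinct states in the first $n_0$ periods and never returns to them. Each of its other states occurs exactly once in the eventual joint cycle.*
3. *The outcomes of these $n_0$ introductory periods and of the cycle are one-to-one: if two agree in one coordinate, they agree in both.*

Comparison with $M_D$ gives

$$\lambda(n-1)\le\min\{v_1,v_2\}\le1. \tag{1}$$

If $n=1$, dominance forces the pair to be $(M_D,M_D)$. By part 1, an NE remains an NE at every smaller positive cost. By (1), only finitely many pairs are equilibria above any positive cost, so positive thresholds are attained. For $\lambda>0$, it follows that $\lambda_2\ge\lambda$ exactly when an NE at cost $\lambda$ yields $(1,1)$. Likewise, $\lambda_4\ge\lambda$ exactly when an NE at cost $\lambda$ differs from $(M_D,M_D)$.

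A *policy* against $M_2$ assigns an action to each state of $M_2$. A machine that tracks $M_2$ implements it with $n$ states. Call the policy *economical* if it assigns the same action to two states with different outputs. The two tracking states can then be merged, because the opponent's action determines which transition to take. In an NE, an economical policy therefore earns at most $v_1-\lambda$.

The *conforming policy* assigns to each state the action that player 1 takes in the introductory or cycle period where that state occurs. From any state, it leads into the cycle and earns $v_1$.

Call a dilemma *tempting* if $T(b)\ge3$ for all $b\ne D$, and $u(C,b)>2$ for all $b\notin\{C,D\}$.

**Lemma 2** (The first outcome). *In a tempting dilemma, an NE at positive cost with $n_0\ge1$ and with $(C,C)$ in its cycle begins with $(D,D)$.*

*Proof.* Both game payoffs are nonnegative and their sum is at most $2$, so each is at most $2$. Each machine has a state with output $D$, since otherwise $M_D$ would earn at least $3$ against it.

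Suppose the initial output of $M_2$ is $b\ne D$. Let $a=C$ if $b\ne C$, and $a=D$ if $b=C$. By Lemma 1(3), the conforming policy uses $a$ at some state whose output differs from $b$. Change it to play $a$ at the initial state as well. If $M_2$ then stays in that state, the policy earns $u(a,b)>2$. Otherwise $M_2$ never returns there, so the policy earns $v_1$ and is economical. Both cases are impossible. The same argument applies to $M_1$. ∎

A *password* is a one-to-one sequence of outcomes $w_j=(a_j,b_j)$, $1\le j\le n$, with $w_n=(C,C)$. Outcomes may repeat. Define

$$Y_j=\sum_{k\le j}u(a_k,b_k),\qquad Y'_j=\sum_{k\le j}u(b_k,a_k),\qquad \alpha(m)=1-\lambda(n-m).$$

Thus $\alpha(m)$ is the most that an $m$-state replacement may earn when the equilibrium machines have $n$ states and earn $1$.

For $i<j$, let $r(i,j)$ be the length of the longest common suffix of $w_1\cdots w_{i-1}$ and $w_1\cdots w_{j-1}$. Put

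$$m(j,a)=\begin{cases}j,&a\notin\{a_1,\dots,a_{j-1}\},\\ j-1-\max\{r(i,j):i<j,\ a_i=a\},&\text{otherwise.}\end{cases}$$

This is the number of states needed to follow the password for $j-1$ periods and then deviate to $a$.

**Lemma 3** (Sufficient inequalities). *Suppose $(C,C)$ occurs only at the end of a password, and*

$$Y_{j-1}+u(a,b_j)\le j\,\alpha(m(j,a))\qquad(j\le n,\ a\ne a_j), \tag{2}$$

*together with the corresponding inequalities for player 2. Then an NE at cost $\lambda$ yields $(1,1)$.*

*Proof.* Give player 2 the states $1,\dots,n$, starting at $1$. State $j$ outputs $b_j$. It moves to $\min\{j+1,n\}$ on input $a_j$, and to $1$ on any other input. Define player 1's machine in the same way. The pair yields $(1,1)$.

Consider a replacement for player 1 with $m$ states. Divide its play into *attempts*, each starting with the opponent in state $1$ and ending with the first wrong action.

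Suppose an attempt begins $a_1,\dots,a_{j-1},a$, where $j\le n$. We claim that $m\ge m(j,a)$. This is clear if the replacement uses $j$ distinct states in these periods. Otherwise let $f$ be the first period that repeats a state, say that of period $e$, so that $m\ge f-1$. Before period $j$, equal states give equal outputs, hence equal inputs, hence equal next states. With $i=e+j-f$, we obtain $a_i=a$ and $r(i,j)\ge j-f$. Thus $m(j,a)\le f-1\le m$.

By (2), an attempt of length at most $n$ has mean at most $\alpha(m)$. A longer attempt requires $m\ge m(n,C)=n$, and then $\alpha(m)\ge1$. Its mean is at most $1$: either it never ends, or it is an attempt of length $n$ with periods of $(C,C)$ inserted. The replacement therefore earns at most $\alpha(m)$. ∎

The necessary conditions must cover all machines, including those that do not restart after a deviation.

**Lemma 4** (Necessary inequalities). *Suppose an NE of size $n$ at positive cost yields $(1,1)$. Then $n_0=n-1$, and the first $n$ outcomes form a password. For $j\le n$ and $a\in\{a_1,\dots,a_{j-1}\}\setminus\{a_j\}$, there is $k$ with $0\le k<j$ such that*

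$$Y_{j-1}-Y_k+u(a,b_j)\le(j-k)\,\alpha(m(j,a)). \tag{3}$$

*In particular, if $\beta\ge\alpha(m(j,a))$ and $Y_k\le k\beta$ for every $k<j$, then $Y_{j-1}+u(a,b_j)\le j\beta$.*

*Proof.* Every outcome of the cycle is $(C,C)$. Playing the introductory actions and then $C$ forever earns $1$ with $n_0+1$ states, so $n_0=n-1$. Number the states of $M_2$ by the periods in which they first occur.

Choose $i<j$ with $a_i=a$ and $r=r(i,j)$ maximal. Then $b_i\ne b_j$. If $a$ moved $M_2$ from state $j$ to a later state, changing the conforming policy to $a$ at $j$ would give an economical policy earning $1$. Hence $a$ moves it to some state $k+1\le j$.

Build a machine with states $1,\dots,m$, where $m=j-1-r=m(j,a)$. State $e$ outputs $a_e$ and, on input $b_e$, moves to $e+1$, except that state $m$ moves to $i-r$. The resulting loop has length $j-i$, which is a period of the word $w_{i-r}\cdots w_{j-1}$. The machine therefore reproduces $w_1,\dots,w_{j-1}$, and it is in the same state in periods $i$ and $j$.

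In period $j$ it plays $a$ and reads $b_j\ne b_i$. That transition is still unassigned, and we direct it to the state occupied in period $k+1$. Periods $k+1,\dots,j$ now repeat forever. This machine earns at most $\alpha(m)$, which is (3). The last assertion follows by adding $Y_k\le k\beta$. ∎

### 4.2 From two actions to many

The two-action formula remains a lower bound in every dilemma, by the construction of Muhammad and Joseph.

**Proposition 1** (General bounds). *In every dilemma,*

$$\frac1{4T}\le\max_N g(N)\le\lambda_2\le\lambda_4\le1.$$

*Proof.* Taking $N+1=\lceil2T\rceil$ gives $g(N)\ge1/(2N)\ge1/(4T)$. For the password $(D,D)^N(C,C)$ at a cost $g(N)>0$, we have $\alpha(1)=T/(N+1)$. The left side of (2) is negative for $j\le N$ and at most $T$ for $j=N+1$, so Lemma 3 applies. The upper bound follows from (1). ∎

The formula is already inaccurate with three actions $C,D,E$. Let

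$$u(D,C)=-u(C,D)=T,\quad u(D,E)=-u(E,D)=3,\quad u(C,E)=u(E,C)=0,\quad u(E,E)=-T.$$

At cost $1/12$, the password $(D,D)^5(E,E)(C,C)$ has $\alpha(1)=1/2$ and satisfies (2). Thus $\lambda_2\ge1/12$ for every $T>1$, whereas $\max_Ng(N)\le1/(4(T-1))$.

### 4.3 Exact comparison with a cost: $\lambda_2$ and $\lambda_4$

**Proposition 2** (NEXP-hardness). *For every language in NEXP, there is a polynomial-time map from inputs to pairs consisting of a dilemma and a cost $\lambda>0$, such that:*

- *if the input is in the language, an NE at cost $\lambda$ yields $(1,1)$;*
- *otherwise, $(M_D,M_D)$ is the only NE at cost $\lambda$.*

*Hence deciding $\lambda_2\ge\lambda$ and deciding $\lambda_4\ge\lambda$ are both NEXP-hard, and neither problem is in NP.*

The reduction passes through a problem about words, which we call the *corridor problem*. An instance consists of:

- a finite alphabet $\Sigma$, with a list of *conflicting* pairs of distinct letters;
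- integers $d(x),L(x),U(x)$ and $z(x)\ge0$ for each $x\in\Sigma$;
- positive integers $s,h,Z$.

For a word $x_0\cdots x_{s-1}$, write $X_k=\sum_{i<k}d(x_i)$. The word is a *solution* if the following hold.

- **(C1)** $L(x_k)-4k\le X_k\le U(x_k)$ for every $k<s$.
- **(C2)** $X_s=0$ and $\sum_kz(x_k)=Z$.
- **(C3)** If $i<k$ and $x_i,x_k$ conflict, then $X_k+r\le U(x_k)+h$, where $r$ is the length of the longest common suffix of $x_0\cdots x_{i-1}$ and $x_0\cdots x_{k-1}$.

The corridor in (C1) widens with time. We make the counter cross it repeatedly, so that the successive widths enumerate the cells of a square.

**Lemma 5** (Hardness of the corridor problem). *Deciding whether a corridor instance has a solution is NEXP-hard.*

*Proof.* We use Theorem 2.2 of Gottesman and Irani (2009). It provides a fixed finite tile set, horizontal and vertical compatibility relations, and a designated tile for which the following problem is NEXP-complete: given $W$ in binary, can the $W\times W$ square be tiled compatibly with the designated tile in all four corners? We may assume $W\ge2$.

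*Queries.* Put $c=\lceil\log_2W\rceil$ and $\ell=2c+1$. Cell $(x,y)$, with $0\le x,y<W$, has address $x+2^cy$. Let $(\delta_0,\delta_1,\delta_2)=(0,1,2^c)$. For $0\le p<4^c$ and $e\in\{0,1,2\}$, query number $3p+e$ has address $p+\delta_e<2^\ell$. A *transcript* lists, for each query in order, the $\ell$ bits of its address, least significant first, followed by a tile as its answer.

A transcript is *valid* if, whenever $p$ is the address of a cell, its three answers $\theta_0,\theta_1,\theta_2$ obey these rules:

- $\theta_0$ is the designated tile if the cell is a corner;
- $(\theta_0,\theta_1)$ is horizontally compatible if the cell has a right neighbour;
- $(\theta_0,\theta_2)$ is vertically compatible if the cell has an upper neighbour.

It is *consistent* if equal addresses receive equal answers. A tiling exists exactly when a valid, consistent transcript exists.

Validity can be checked by a deterministic automaton with states $0,\dots,Q-1$, constructible in time polynomial in $c$. This *checker* reads groups of three queries. It takes $p$ from the first query of a group and does not verify that the addresses are the prescribed ones. Its state $q$ records its position in the group, including the index $e(q)\in\{0,1,2\}$ of the current query. It also records at most two tiles, and the comparisons of the coordinates of $p$ with $0$ and $W-1$. It has no transition when a rule fails, and it starts and ends each group in state $0$.

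*Letters.* Each letter has a range $[\gamma^-,\gamma^+]$ of control values, a control increment $\Delta$, and a move $f$. In the table, $0\le i<\ell$, $\xi$ is a bit, and $\theta$ is a tile. An out or answer letter exists only if the checker has a transition from $q$ on that bit or tile, and $q'$ denotes its target.

| Letter | Range | $\Delta$ | $f$ |
|---|---|---|---|
| out$(i,\xi,q)$ | $\{iQ+q\}$ | $Q+q'-q$ | $\xi2^i$ |
| turn$(q)$ | $\{\ell Q+q\}$ | $Q$ | $0$ |
| back$(i,\xi)$ | $[(\ell+1+i)Q,\ (\ell+2+i)Q-1]$ | $Q$ | $-\xi2^i$ |
| answer$(\theta,q)$ | $\{(2\ell+1)Q+q\}$ | $q'-q-(2\ell+1)Q$ | $0$ |

Let $\nu=2\ell+2$, $s=3\cdot4^c\nu$, $\omega=12\nu$ and $\rho=8\omega s2^\ell$. Set

$$d=\rho\Delta-\omega f,\qquad z=|f|,\qquad L=\rho(\gamma^--\tfrac12),\qquad U=\rho(\gamma^++\tfrac12),$$

with two exceptions. An answer letter has $U=\rho\gamma^+$. A turn letter has $L=\rho\gamma^-+4\nu e+4\ell-\omega\delta_e$, where $e=e(q)$.

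Two letters conflict if they are answers with different tiles. Let $h=\ell-1$, and let $Z$ be twice the sum of all query addresses. This sum has a closed form, so the instance is computable in polynomial time.

*Correctness.* Write $X_k=\rho\gamma_k-\omega F_k$, where $\gamma_k$ and $F_k$ are the sums of the first $k$ increments and moves. Each of $|\omega F_k|$, $4k$ and $|4\nu e+4\ell-\omega\delta_e|$ is at most $\rho/8$. Hence (C1) holds exactly when every $\gamma_k$ is in the range of $x_k$ and, in addition,

$$F_k\ge0\ \text{ at answers},\qquad \omega F_k\le4k-4\nu e-4\ell+\omega\delta_e\ \text{ at turns}.$$

The range conditions divide the word into $3\cdot4^c$ blocks. Each block has $\ell$ out letters, a turn, $\ell$ back letters and an answer, and the out bits and answers follow transitions of the checker. The turn of block $3p+e$ has $k=(3p+e)\nu+\ell$, so its inequality reads $F_k\le p+\delta_e$.

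Every block begins and ends with $F\ge0$. Its outward distance and its return distance are thus each at most the address of its query. The equation $\sum z(x_k)=Z$ holds exactly when both distances equal that address in every block. In that case the out letters and answers spell a valid transcript, $F=0$ at every answer, and $X_s=0$. Conversely, every valid transcript gives such a word.

At an answer we now have $X_k=U(x_k)$, so (C3) requires $r<\ell$ for conflicting answers. The $\ell$ back letters before an answer encode its address and nothing else. Thus (C3) is precisely consistency. ∎

We next turn a corridor instance into a dilemma. Define

$$B=100\Bigl(s+h+\max_x\bigl(|d(x)|+|L(x)|+|U(x)|\bigr)\Bigr),\qquad n^*=100B^2,$$

$$\lambda=\frac1{n^*+3},\qquad\eta=\frac\lambda2,\qquad\kappa=\frac\eta{4n^*},$$

$$\zeta(x)=1+(s+1)z(x),\qquad\zeta^*=s+(s+1)Z,\qquad\tau=\frac1{32B(\zeta^*+\max_x\zeta(x))}.$$

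The *signals* are the letters of $\Sigma$ and two new symbols, start and stop. Each has a transfer $y$ and two bounds:

| Signal | $y$ | $\hat L$ | $\hat U$ |
|---|---|---|---|
| start | $B$ | $-2(s+2)$ | $2(s+2)$ |
| $x\in\Sigma$ | $2+d(x)+\tau\zeta(x)$ | $B+L(x)-2(s+1)$ | $B+U(x)+2(s+1)$ |
| stop | $-B-2s-\tau\zeta^*$ | $B+2s-2$ | $B+2s+2$ |

The actions are $C,D,E$ and two actions $x^1,x^2$ for each signal $x$. Their temptations are

$$T(D)=0,\qquad T(E)=3,\qquad T(C)=(1-\lambda)n^*+\kappa,$$

$$T(x^1)=n^*+\hat L(x)-\tfrac32,\qquad T(x^2)=n^*-\hat U(x)-\tfrac32.$$

The payoffs are as follows.

1. $u(C,C)=1$ and $u(D,D)=u(E,E)=0$.
2. $u(x^1,x^2)=y(x)$ and $u(x^2,x^1)=-y(x)$, except that $\kappa$ is subtracted from both when $x$ is stop.
3. In every other outcome the two payoffs sum to $\eta$. We set $u(D,b)=T(b)$, and $u(C,b)=T(b)-\eta$ for $b\notin\{C,D\}$. We set $u(\tilde x^1,x^2)=T(x^2)-h$ when $\tilde x$ and $x$ conflict. Every outcome still unspecified pays $\eta/2$ to each player.

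The payoffs in rule 2 have absolute value at most $2B$, and $T(b)\ge n^*-2B$ for $b\notin\{D,E\}$. Against $D$, every other action earns a negative payoff. The game is therefore a tempting dilemma, and it is computable in polynomial time.

Call $(D,D)$ and $(E,E)$ *idle*. We identify the signal $x$ with the outcome $(x^1,x^2)$, and call $(x^2,x^1)$ a *reversed* signal.

**Lemma 6** (Incentives and the corridor). *Consider a password of length $n=n^*$ whose first $n-1$ outcomes are idle or are signals, possibly reversed, and which is idle before period $n-2B$. Suppose $w_j=(x^1,x^2)$. Put $t=n-j$, and let $I$ be the integer obtained from $Y_{j-1}$ by omitting the terms in $\tau$ and $\kappa$.*

*The inequalities $Y_{j-1}+T(x^2)\le j\alpha(j-1)$ and $Y'_{j-1}+T(x^1)\le j\alpha(j-1)$ both hold exactly when*

$$\hat L(x)+2t\le I\le\hat U(x)-2t. \tag{4}$$

*For an integer $0\le r\le s$, the inequality $Y_{j-1}+T(x^2)-h\le j\alpha(j-1-r)$ holds exactly when*

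$$I+r\le\hat U(x)-2t+h. \tag{5}$$

*If the signals are start, $x_0,\dots,x_{s-1}$, stop, none reversed, in periods $n-s-2,\dots,n-1$, then at $x_k$ conditions (4) and (5) are the inequalities of (C1) and (C3).*

*Proof.* There are at most $2B$ signals, so $|Y_{j-1}-I|$ and $|Y'_{j-1}+I|$ are at most $1/8$. For $0\le t'\le3B$,

$$j\,\alpha(n-t')=n-t-t'+\lambda t'(t+3),$$

and the last term lies in $[0,1/8]$. Substitute $t'=t+1$ or $t'=t+1+r$. Each inequality becomes the corresponding integer inequality in (4) or (5), with a number in $[3/8,3/4]$ added to its larger side. This does not affect its truth.

For the last assertion, substitute $t=s+1-k$ and $I=B+2k+X_k$. ∎

**Lemma 7** (No intermediate equilibria). *In this game, every NE at cost $\lambda$ other than $(M_D,M_D)$ begins with $(D,D)$ and yields $(1,1)$.*

*Proof.* Such an NE has $n\ge2$, so (1) gives $v_1,v_2\ge\lambda$. Every outcome except $(C,C)$ has total payoff at most $\eta$. The cycle therefore contains $(C,C)$.

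Suppose $n_0=0$, so that all states of $M_2$ lie on the conforming cycle. For a state $q$, let $b_q$ be its output, $a_q$ the conforming action, and $q^+$ its successor. Since the cycle has mean $v_1$, there is a function $\Phi$ with

$$\Phi(q^+)=\Phi(q)+u(a_q,b_q)-v_1.$$

Choose $q$ so that $\Phi(q^+)$ is maximal. Then $u(a_q,b_q)\ge v_1>0$, so $b_q\ne D$. Change the action at $q$ to $a$, and let $q'$ be the state to which this leads. The policy then cycles from $q'$ to $q$ and back. Its total payoff on this cycle, less $v_1$ per period, is

$$\Phi(q^+)-\Phi(q')+u(a,b_q)-u(a_q,b_q)\ge u(a,b_q)-u(a_q,b_q).$$

Taking $a=D$ shows that $a_q=D$, and hence $b_q\ne C$ by Lemma 1(3). Taking $a=C$ now gives an economical policy earning at least $v_1-\eta>v_1-\lambda$, a contradiction. Thus $n_0\ge1$, and the first outcome is $(D,D)$ by Lemma 2.

Assume by symmetry that $v_1\le v_2$, so that $v_1\le1$. Call a state of $M_2$ *high* if its output is neither $D$ nor $E$, and let $\chi$ be the number of high states. Consider the policy that defects at high states and conforms elsewhere.

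Both $(C,C)$ and $(D,D)$ occur, so by Lemma 1(3) conforming earns $0$ or $\eta/2$ at every state that is not high. Conforming also reaches a state with output $C$ without repeating a state. Hence at most $n-\chi$ periods pass between successive high states, and

$$1\ge v_1\ge\frac{n^*-2B}{n-\chi+1}.$$

Combining this with $n\le1+v_1(n^*+3)$ from (1) gives

$$\chi+(1-v_1)(n^*+3)\le2B+5.$$

The joint cycle thus has at most $2B+5$ periods of $(C,C)$. If it had any other period, then $v_1+v_2\le2-1/(2B+6)$, and so $1-v_1\ge1/(4B+12)$. This would give $n^*+3\le(2B+5)(4B+12)$, which is false. ∎

*Proof of Proposition 2.* By Lemmas 5 and 7, it suffices to show that the corridor instance has a solution exactly when an NE at cost $\lambda$ yields $(1,1)$.

*Sufficiency.* Given a solution, put $n=n^*$ and $N=n-s-4$, and take the password

$$(D,D)^N,\ (E,E),\ \text{start},\ x_0,\dots,x_{s-1},\ \text{stop},\ (C,C).$$

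We verify (2) for both players. Here $\alpha(m)=(m+3)/(n+3)$. For $j\le N$ the left side is negative. For $j=N+1$ it is at most $3\le(N+1)\alpha(1)$.

Let $j\ge N+2$. Since $(E,E)$ occurs once, $m(j,a)\ge N+1$ for every $a$, so the right side of (2) is at least $n/4$. Condition (4) holds at the start signal by definition, at the letters by (C1), and at the stop signal by (C2). In particular, the accumulated payoffs have absolute value at most $2B$. Every deviation paying at most $1$ therefore satisfies (2). Three kinds of deviation remain.

- *The action $D$.* We have $m(j,D)=j-1$, because $w_{j-1}\ne(D,D)$. At a signal, (2) follows from (4) and Lemma 6. At $j=n$, condition (C2) gives $Y_{n-1}=Y'_{n-1}=-\kappa$, so (2) holds with equality.
- *An action not played earlier*, such as $C$ at a signal. It pays less than $D$ and has $m(j,a)=j$, so (2) follows from the previous case.
- *An earlier action $x_i^1$ of player 1, played against a conflicting $x_k^2$.* Since start occurs once, the common suffix in the password has the same length as that in (C3). Thus (2) follows from (5) and Lemma 6.

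Lemma 3 now supplies the equilibrium.

*Necessity.* Take an NE of size $n$ yielding $(1,1)$, and consider its password. By Lemma 7 it begins with $(D,D)$, so $D$ occurs only against $D$.

First we bound $n$. Every state of $M_2$ with output $D$ advances on input $D$. The eventual cycle against $M_D$ therefore contains another output, and $M_D$ earns at least $3/n$. Hence

$$\lambda\le\frac{n-3}{n(n-1)}<\frac1{n+2},$$

which gives $n\le n^*$.

Next we restrict the outcomes. We claim that $Y_j\le(1-\lambda)j$ for every $j\le n$, and that

$$Y_{j-1}+T(b_j)\le(1-\lambda)j\qquad\text{whenever }w_j\ne(D,D). \tag{6}$$

Proceed by induction on $j$. If $w_j=(D,D)$, then $Y_j=Y_{j-1}$. Otherwise $m(j,D)\le n-1$, and Lemma 4 with $\beta=1-\lambda$ gives (6). Dominance then gives the bound on $Y_j$.

At $j=n$, inequality (6) and its counterpart for player 2 give

$$Y_{n-1},\ Y'_{n-1}\le(1-\lambda)(n-n^*)-\kappa. \tag{7}$$

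Every outcome has total payoff at least $-2\kappa$, every positive total is at least $\eta$, and $2\kappa n^*=\eta/2$. Adding the two bounds in (7) therefore shows that $n=n^*$ and that no outcome before period $n$ has a positive total. All these outcomes are thus idle or signals, possibly reversed. At least one is a stop, since no other outcome has a negative total.

At a signal in period $n-t$, adding (6) for the two players gives $-1+2(n-2B)<2(n-t)$. Hence $t\le2B$. The accumulated payoffs vanish before period $n-2B$ and are at most $4B^2$ afterwards, so $Y_k,Y'_k\le k/2$ for every $k<n$. Lemma 4 consequently gives

$$Y_{j-1}+u(a,b_j)\le j\alpha(m)\qquad\text{if }m\ge\max\{m(j,a),n/2\}, \tag{8}$$

for every previously played $a\ne a_j$, and likewise for player 2. Take $a=D$ and $m=j-1$. By Lemma 6, condition (4) holds at every signal, with $-I$ in place of $I$ if the signal is reversed.

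We can now identify the sequence of signals. The first has $I=0$, so it is a start. After exchanging the players if necessary, it is not reversed, and (4) gives $t\le s+2$. After this start, or after an unreversed letter of $\Sigma$, we have $I>B/2$. By (4), the next signal is then an unreversed letter or an unreversed stop. At a stop, (4) forces $t=1$ and $I=B+2s$. The signals are therefore

$$\text{start},\ x_0,\dots,x_{s'-1},\ \text{stop},\qquad 0\le s'\le s.$$

There is exactly one stop, so $Y_{n-1}+Y'_{n-1}=-2\kappa$. By (7), both terms equal $-\kappa$, and the transfers sum to zero. Their integer terms already cancel, since $I=B+2s$ at the stop. Their terms in $\tau$ therefore cancel too:

$$s'+(s+1)\sum_kz(x_k)=s+(s+1)Z.$$

Reduction modulo $s+1$ gives $s'=s$, and then $\sum_kz(x_k)=Z$. The signals thus fill periods $n-s-2,\dots,n-1$, and the value of $I$ at the stop gives $X_s=0$. This proves (C2), and Lemma 6 gives (C1).

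Finally, let $x_i$ and $x_k$ conflict, with $i<k$ and common suffix length $r$. In the period $j$ of $x_k$, the action $a=x_i^1$ has $m(j,a)\le j-1-r$. Inequality (8) with $m=j-1-r$ gives (5), and hence (C3). The word is a solution.

The last assertion of the proposition follows because $\mathrm{NP}\ne\mathrm{NEXP}$, by the nondeterministic time hierarchy theorem (Seiferas, Fischer and Meyer, 1978). ∎

In particular, on general dilemmas neither threshold is the maximum of a polynomial-time computable rational quantity over parameters of polynomial bit length. A maximizing parameter would place the comparison problem in NP. The formula $\max_Ng(N)$ has exactly this form.

### 4.4 Approximating the cooperation threshold: $\lambda_2$

The preceding reduction uses a precise comparison of costs. Hardness remains when only the order of magnitude is wanted.

**Proposition 3** (Hardness of approximation). *Fix $\varepsilon>0$. It is NP-hard to approximate $\lambda_2$ within a factor $2^{\mathcal N^{1-\varepsilon}}$ on dilemmas of bit length $\mathcal N$.*

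*Proof.* Satisfiability is NP-complete for formulas in conjunctive normal form in which each literal occurs at most twice (Papadimitriou, 1994, Proposition 9.3). Given such a formula, number its variables and then its clauses by the *levels* $1,\dots,K$. Let $J\ge4$ be an integer.

The actions are $C$, $D$, the literals and the clauses. A literal has the level of its variable, and $C$ has level $K+1$. For an action $b$ of level $i$, put $u(D,b)=-u(b,D)=3J^{i-1}$. For $b\notin\{C,D\}$, put $u(C,b)=-u(b,C)=5/2$.

A *rung* of level $i$ is either a literal of variable $i$ played against itself, or clause $i$ played against one of its literals, in either order. It pays $-3J^i$ to each player. Let $u(C,C)=1$, and let all remaining payoffs be $0$. This is a tempting dilemma.

*Satisfiable formulas.* Fix a satisfying assignment. For each variable, take the rung of its false literal. For each clause, take a rung with one of its true literals. If a literal is chosen twice, let each player play it once. These rungs are one-to-one.

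Form the password consisting of $(D,D)^5$, the rungs in order of level, and $(C,C)$. At cost $1/(2K+10)$ we have $\alpha(1)=1/2$. The left side of (2) is negative for $j\le5$ and at most $3$ for $j=6$. At each later level $i$, including that of $C$, the accumulated payoff is at most $-3J^{i-1}$, while a deviation pays at most $3J^{i-1}$. Lemma 3 gives $\lambda_2\ge1/(2K+10)$.

*Unsatisfiable formulas.* Consider an NE of size $n$ at positive cost yielding $(1,1)$. By Lemmas 2 and 4, its password begins with $(D,D)$.

Suppose it contains a rung of every level. Choose one rung for each variable and declare its literal false. A literal in a clause rung cannot also be in a variable rung, since the password is one-to-one. Every clause would then have a true literal. Hence some level $i\le K$ has no rung.

Let $j$ be the first period with an action of level above $i$, say $b_j$. Every earlier stage payoff is at least $-3J^{i-1}$. Inequality (3) with $a=D$ gives $3J^i-3J^{i-1}n\le n$, so $n\ge3J/4$. By (1), $\lambda_2\le2/J$.

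The two cases differ by a factor of at least $J/(4K+20)$. With $J=2^{K^c}$ for a fixed integer $c$, the game has bit length $O(K^{c+3})$. Choose $c$ so that $(c+3)(1-\varepsilon)<c$. For all large $K$, the gap then exceeds the square of the stated approximation factor. ∎

Proposition 1 determines $\lambda_2$ within a factor $4T=2^{O(\mathcal N)}$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm can lower the power of $\mathcal N$ in this exponent.

## 5 Scope and Future Directions

Both lower bounds let the number of actions grow. They do not decide the two-action conjectures of Muhammad and Joseph, and they do not address semi-perfect equilibrium. Binary encoding is essential to Proposition 2: by (1), if $1/\lambda$ is polynomially bounded, then so are the machines, and both comparison problems lie in $\Sigma_2^p$.

In general, (1) permits an exhaustive search over pairs and replacements in exponential space. The exact complexity, between NEXP and EXPSPACE, remains open. So does the complexity for a fixed number of actions, which is a natural setting in which to seek further formulas and efficient synthesis procedures.
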